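\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Gradient EM for Agnostic Mixtures: Nonsmooth Convex Losses, No Resampling, and Sharp Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an agnostic mixture problem, one fits $k$ parametric functions to data by minimizing a soft-min loss, with no generative model. Ghosh \cite{ghosh26} recently analyzed gradient EM for this problem. That analysis needs strongly convex and smooth losses, almost sure separation, fresh samples at every step and a good initial point. Its error floor does not decrease with the sample size $n$.

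We prove convergence on a single reused sample, for convex losses that may be neither smooth nor strongly convex. Curvature is needed only on average, and a margin condition replaces separation. The error is $O(n^{-1/2})$ plus a bias due to the temperature. For smooth losses, a correction of the weights removes this bias. Under the hypotheses of \cite{ghosh26}, we obtain a dimension-free bound, prove a matching lower bound for each of its two terms, and remove the initialization assumption.
\end{abstract}

\section{Introduction}

Let $z_i=(x_i,y_i)$, $i\in[n]$, be independent samples from a distribution $\mathcal D$. We wish to fit a list $\theta=(\theta_1,\dots,\theta_k)$ of $k\ge2$ parameters in $\R^d$ so that each data point is predicted well by some member of the list. A base loss $F(z;u)$ measures the fit of a parameter $u$ to a point $z$. For an inverse temperature $\beta\in(0,\infty)$, the \emph{soft-min} loss is
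\[
\ell(\theta;z)=\sum_{j=1}^k p_j(\theta;z)F(z;\theta_j),\qquad
p_j(\theta;z)=\frac{e^{-\beta F(z;\theta_j)}}{\sum_l e^{-\beta F(z;\theta_l)}}.
\]
The target $\theta^*$ is a minimizer, with finite value, of $\mathcal L(\theta)=\E\,\ell(\theta;z)$.

Agnostic mixtures were introduced for linear regression in \cite{pal}, and gradient EM was analyzed for Gaussian covariates in \cite{gm}. The closest result to ours is \cite[Theorem 1]{ghosh26}, which treats strongly convex and smooth base losses. It states that one step on fresh data, taken near $\theta^*$, contracts up to an additive error that is independent of $n$. That paper asks whether strong convexity and smoothness can be relaxed, whether resampling can be avoided, and which other algorithms apply. We answer these questions, and we determine how much of the error floor is necessary.

The following base losses, with bounded data, fall outside \cite{ghosh26} and are allowed here.

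\emph{(a) Unregularized least squares and logistic regression.} The Hessian at one sample has rank at most one, so these losses are not strongly convex when $d\ge2$.

\emph{(b) Support vector machines.} The hinge loss is not smooth, even with a ridge penalty.

\emph{(c) Least absolute deviations.} This loss is neither smooth nor strongly convex.

\subsection{Setup}

The \emph{cell} $S_j^*$ consists of the points $z$ with $F(z;\theta_j^*)<F(z;\theta_l^*)$ for all $l\ne j$. As in \cite{ghosh26}, the cells cover almost every point, and $\pi_j=\Pr(S_j^*)$ satisfies $\pi_{\min}=\min_j\pi_j>0$. Let $c=c(z)$ be the index of the cell containing $z$. Put
\[
\dist(\theta)=\max_j\|\theta_j-\theta_j^*\|,\qquad B(r)=\{\theta:\dist(\theta)\le r\}.
\]
The \emph{gaps} at $z$ are $s_l(\theta)=F(z;\theta_l)-F(z;\theta_c)$, and $s_l^*=s_l(\theta^*)$. We write $\nabla F$ for a fixed measurable choice of subgradient, and $D_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle$ for the Bregman divergence. Fix a radius $r_0>0$.

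\begin{assumption}[Convexity]\label{a1}
Almost surely, $F(z;\cdot)$ is convex, is differentiable at $\theta_1^*,\dots,\theta_k^*$, and satisfies
\begin{equation}\label{eq:MJ}
\|\nabla F(z;u)-\nabla F(z;v)\|\le M\|u-v\|+J\quad\text{for all }u,v.
\end{equation}
Moreover, $g_l:=\|\nabla F(z;\theta_l^*)\|+\|\nabla F(z;\theta_c^*)\|+2J$ satisfies $g_l+2Mr_0\le G$ for all $l\ne c$.
\end{assumption}

Smooth losses have $J=0$, and every Lipschitz loss satisfies \eqref{eq:MJ} for some $J$.

\begin{assumption}[Average curvature]\label{a2}
There is $m\in(0,M]$ such that, for all $j$ and all $\|u-\theta_j^*\|\le r_0$,
\[
\E\big[D_{F(z;\cdot)}(u,\theta_j^*)\mid z\in S_j^*\big]\ge\tfrac m2\|u-\theta_j^*\|^2.
\]
\end{assumption}

We write $\mu_j=\pi_jm$ and $\mu=\pi_{\min}m$.

\begin{assumption}[Margin]\label{a3}
For some $s_0>0$, let $N(z)=\{l\ne c:\inf_{\theta\in B(r_0)}s_l(\theta)<s_0\}$. There is $A\ge0$ such that, for all $t>0$,
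\[
M\,\E|N(z)|\le A,\qquad
\E\sum_{l\in N(z)}g_l^2\,\one\{s_l^*\le t\}\le At,\qquad
\E\sum_{l\in N(z)}g_l\,\one\{s_l^*\le g_lt\}\le At.
\]
\end{assumption}

Thus data may lie arbitrarily close to the cell boundaries, and $A$ bounds their weighted density there.

We call the hypotheses of \cite{ghosh26} \textbf{(H)}. They state that $\max_j\|\theta_j^*\|\le1$ and that, almost surely, $F(z;\cdot)$ is nonnegative, $m$-strongly convex and $M$-smooth, with
\[
F(z;\theta_c^*)\le\epsilon,\qquad \|\nabla F(z;\theta_c^*)\|\le\epsilon_1,\qquad F(z;\theta_l^*)\ge\Delta\quad(l\ne c).
\]
(Nonnegativity is used implicitly in \cite[Lemma 1]{ghosh26}.) Under (H) we always take
\begin{equation}\label{eq:Hpar}
\begin{gathered}
\Gamma=\Delta-\epsilon,\qquad
\Lambda=\min\big\{\sqrt{2M}(\sqrt\Delta+\sqrt\epsilon),\ 2\epsilon_1+2M+Mr_0/2\big\},\\
s_0=\Gamma-\Lambda r_0,\qquad G=2(\epsilon_1+M+Mr_0),\qquad \tau_0=(1+\beta\Gamma)e^{-\beta\Gamma}.
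\end{gathered}
\end{equation}
If $s_0>0$, Lemma~\ref{l:gap} shows that (H) implies Assumptions \ref{a1}--\ref{a3} with $J=A=0$.

\subsection{Summary of Contributions}

With initialization parameter $c_{\rm ini}=r_0$ and step size $\gamma$, iterating the bound of \cite{ghosh26} leaves an error of order at least\footnote{The additive term printed in \cite{ghosh26} is $\gamma\epsilon_1+\sqrt{\gamma\epsilon_1r_0}+\gamma\eta'(2+\epsilon_1+Mr_0)$, where $\eta'\ge e^{-\beta s_0}$. We read the $2$ as $2M$, since a factor $M$ is dropped in its derivation. Our proofs do not use that theorem.}
\begin{equation}\label{eq:old}
\frac{\epsilon_1}{\mu}+\frac1\mu\sqrt{\frac{\epsilon_1r_0}{\gamma}}+\frac G\mu e^{-\beta s_0}.
\end{equation}
Its contraction factor also tends to $1$ exponentially fast as $\beta$ grows. We improve on this as follows.

\begin{enumerate}
\item Under Assumptions \ref{a1}--\ref{a3}, with $A$ small and $\beta$ large, gradient EM converges without resampling. The contraction factor does not deteriorate with $\beta$, and the error is $O(n^{-1/2})$ plus a bias (Theorem~\ref{t1}).
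\item Under (H), with probability $1-\delta$, the floor \eqref{eq:old} is replaced by
\[
\frac{\epsilon_1}{m}\sqrt{\frac{\log(4k/\delta)}{\pi_{\min}n}}+\frac G\mu(1+\beta\Gamma)e^{-\beta\Gamma},
\]
up to a universal constant. A greedy rule finds the initial point (Theorem~\ref{t2}).
\item For smooth losses, corrected weights give error $O(n^{-1/2})$ at a fixed temperature, with no floor (Theorems \ref{t1} and \ref{t2}).
\item The first term above is minimax optimal, and the second is attained by uncorrected gradient EM. Under Assumptions \ref{a1}--\ref{a3} alone, finding an initial point is NP-hard (Theorem~\ref{t3}).
\end{enumerate}

The main difficulty is that the Lipschitz constant of the weights grows with $\beta$ near the cell boundaries. We bound the effect of all weight changes within $B(r)$ by one scalar random variable whose mean is of order $Ar$ for all large $\beta$. This variable is monotone in $r$, which also lets us reuse the sample.

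\subsection{Other Related Works}

Viewing gradient EM as a perturbed convex gradient step goes back to \cite{bwy}, which treats generative models both with and without sample splitting. Assumption~\ref{a3} is modeled on Levrard's margin condition for $k$-means, under which Lloyd-type algorithms attain optimal rates in $n$ \cite{levrard,clr}. For a fixed data set with a positive margin, \cite{felix} shows that soft $k$-means has fixed points exponentially close to those of Lloyd's algorithm. These clustering results concern the squared Euclidean distance.

For that distance, our corrected weights are those of equilibrium $k$-means \cite{he}. Our contribution is the statistical guarantee for general losses. Our seeding rule is the farthest-first traversal of \cite{gonzalez}, with the loss in place of the distance. A randomized analogue for strongly convex smooth losses appears in \cite{ding}, with an approximation guarantee for the objective.

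Condition \eqref{eq:MJ} is a form of the composite condition of \cite{lan}. We take from \cite{carmon} the idea of using one-sided concentration of nonnegative Bregman divergences. NP-hardness of general mixed linear regression is shown in \cite{yi}.

\subsection{Notation}

The norm $\|\cdot\|$ is Euclidean, $P_n$ is the average over the sample, and $C,C',c_1$ are positive universal constants. We set $K=3+2\log k$ and, for a failure probability $\delta\in(0,1)$, $L=\log(4k/\delta)$. We often omit the argument $z$. A star denotes evaluation at $\theta^*$.

\section{Main Results: Algorithm and Theoretical Guarantees}

\subsection{Algorithm}

Gradient EM weights the base gradients by $p_j$. The partial derivative of $\ell$ with respect to $F(z;\theta_j)$ is instead
\[
q_j(\theta;z)=p_j(\theta;z)\big[1-\beta\big(F(z;\theta_j)-\ell(\theta;z)\big)\big].
\]
Algorithm~\ref{alg} allows either choice, at the same order of cost. With $w=p$ it is the algorithm of \cite{ghosh26}, run on the whole sample. With $w=q$ we call it \emph{corrected}.

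\begin{algorithm}[H]
\caption{Gradient EM without resampling}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $z_1,\dots,z_n$, step size $\gamma>0$, weights $w\in\{p,q\}$, initial point $\theta^{(0)}$
\FOR{$t=0,1,2,\dots$}
\STATE $\theta_j^{(t+1)}=\theta_j^{(t)}-\dfrac\gamma n\sum_{i=1}^n w_j(\theta^{(t)};z_i)\nabla F(z_i;\theta_j^{(t)})$ for all $j\in[k]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Under (H), the initial point can be computed by \emph{worst-fit seeding}. Set $i_1=1$ and, successively,
\[
\theta_j^{(0)}=\arg\min_uF(z_{i_j};u),\qquad i_{j+1}\in\arg\max_{i\in[n]}\min_{l\le j}F(z_i;\theta_l^{(0)}).
\]

\subsection{Theoretical Guarantees}

In the next two theorems, $C$ is a sufficiently large universal constant. Define
\[
v_j=\E\|w_j^*\nabla F(z;\theta_j^*)\|^2,\qquad
\tau=\E\sum_{l\ne c}(1+\beta s_l^*)e^{-\beta s_l^*},\qquad
b=\begin{cases}G\tau,&w=p,\\ J\tau,&w=q.\end{cases}
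\]

\begin{theorem}[General convex losses]\label{t1}
Let Assumptions \ref{a1}--\ref{a3} hold with
\begin{equation}\label{eq:C1}
CK^2\big(A+k(\beta G^2+M)e^{-\beta s_0/2}\big)\le\mu.
\end{equation}
Let $\zeta\in(0,r_0]$ and $\kappa=(M+J/\zeta)/\mu$. Suppose that
\begin{gather}
\zeta\ge C\Big(\max_j\frac1{\mu_j}\sqrt{\frac{v_jL}{n}}+\frac{KGL}{\mu n}+\frac b\mu\Big),\label{eq:C2}\\
n\ge C\kappa\big(d\log\kappa+L+\log\log_2(8r_0/\zeta)\big),\label{eq:C3}
\end{gather}
and that $\gamma\le1/(2M)$ and $32\gamma J^2\le\mu\zeta^2$. Then, with probability at least $1-\delta$, simultaneously for all $\theta^{(0)}\in B(r_0)$ and all $t\ge0$,
\[
\dist(\theta^{(t)})\le\max\big\{(1-\gamma\mu/64)^t\dist(\theta^{(0)}),\ \zeta\big\}.
\]
\end{theorem}

\begin{theorem}[Strongly convex and smooth losses]\label{t2}
Assume (H), $\gamma\le1/M$, $n\ge8L/\pi_{\min}$ and
\begin{equation}\label{eq:C4}
12\,Ge^{-\beta s_0}\le\mu r_0.
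\end{equation}
Define $\zeta$ as follows.
\begin{enumerate}
\item[(a)] For $w=p$, let
\[
\zeta=C\min\Big\{\frac{\epsilon_1}m\sqrt{\frac L{\pi_{\min}n}}+\frac{G\tau_0}\mu,\ \ \frac{\epsilon_1}m+\frac{Ge^{-\beta\Gamma}}\mu\Big\}.
\]
\item[(b)] For $w=q$, assume also \eqref{eq:C1} with $A=0$, and let
\[
\zeta=C\Big(\frac{\epsilon_1}{m\sqrt{\pi_{\min}}}+\frac{G\tau_0}\mu\Big)\sqrt{\frac Ln}.
\]
\end{enumerate}
If $\zeta\le r_0$, then with probability at least $1-\delta$, simultaneously for all $\theta^{(0)}\in B(r_0)$ and all $t\ge0$,
\[
\dist(\theta^{(t)})\le\max\big\{(1-\gamma\mu/4)^t\dist(\theta^{(0)}),\ \zeta\big\}.
\]
If also $\epsilon_1\le mr_0$, then on the same event worst-fit seeding returns a point of $B(r_0)$, up to relabeling.
\end{theorem}

\begin{theorem}[Lower bounds]\label{t3}
Let $k=2$, and measure errors up to relabeling.
\begin{enumerate}
\item[(a)] Fix $0<\epsilon_1\le m/5$, $\pi\in(0,1/2]$, $\delta\le1/8$ and $n\ge2\log(1/\delta)/\pi$. For all large $\beta$ there are two distributions satisfying (H), with $M=m$, $\epsilon=m/32$, $\Delta=m/4$ and $\pi_{\min}=\pi$, with the following property. Every estimator has, under one of them, error at least $c_1\frac{\epsilon_1}m\sqrt{\log(1/\delta)/(\pi n)}$ with probability at least $\delta$.
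\item[(b)] Let $F(z;u)=\frac12(y-u)^2$, with $y$ uniform on $\{\pm\frac12\}$, and let $\beta\to\infty$. Then (H) holds with $m=M=1$ and $\Gamma\to\frac12$. For $w=p$ and $\gamma\le1$, every sample and every initial point give $\liminf_t\dist(\theta^{(t)})\ge(1-o(1))\tau_0$.
\item[(c)] In the same example, put $r_*=(\sqrt\Delta-\sqrt\epsilon)/\sqrt{2M}$. There is an initial point in $B((1+o(1))r_*)$ from which both algorithms have error at least $\frac12-o(1)$ at all times.
\item[(d)] Consider least squares with $\mathcal D$ uniform on a given list of $n_0$ points and $\beta=C'\log n_0$. Suppose we are promised that every minimizer satisfies Assumptions \ref{a1}--\ref{a3} and \eqref{eq:C1}, with $J=A=0$, $M=3$, $m=2/n_0$ and $r_0=1/4$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a point within $r_0$ of a minimizer.
\end{enumerate}
\end{theorem}

\begin{remark}[Error floor]
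If $J=0$ and $w=q$, then $b=0$. Theorem~\ref{t1} then allows $\zeta=O(n^{-1/2})$ at every fixed $\beta$ satisfying \eqref{eq:C1}. By Theorem~\ref{t3}(b), the uncorrected algorithm is in general inconsistent for $\theta^*$.
\end{remark}

\begin{remark}[Initialization]
The bound of \cite{ghosh26} maps its initialization ball into itself only if \eqref{eq:old} is $O(r_0)$. Up to universal constants, this implies \eqref{eq:C4}, $\epsilon_1\le mr_0$, and $\zeta\le r_0$ in Theorem~\ref{t2}(a). In that regime no initial point needs to be supplied. Also, \eqref{eq:C4} holds for every $r_0<r_*$ once $\beta$ is large. Theorem~\ref{t3}(c) shows that $r_*$ cannot be enlarged by any constant factor.
\end{remark}

\begin{remark}[Nonsmooth losses]
When $J>0$, condition \eqref{eq:C3} adds a term of order $Jd/(\mu n)$ to the error, up to logarithms. The restriction on $\gamma$ leads to about $M/\mu+J^2/(\mu\zeta)^2$ iterations, again up to logarithms, as is usual for subgradient methods.
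\end{remark}

\begin{remark}[An example without separation]
Let $F=\frac12(y-\langle x,u\rangle)^2$ with $\|x\|\le1$, so that $M=1$ and $J=0$. Assumption~\ref{a2} reads $\E[xx^\top\mid S_j^*]\succeq mI$. Put $e_j=|y-\langle x,\theta_j^*\rangle|$. Suppose that $e_c\le\sigma$ and that, given $(c,e_c)$, each other $e_l$ has a density bounded by $Q$. The gaps may then be arbitrarily small. Nevertheless, Assumption~\ref{a3} holds with $A=2kQR$, where $R=2r_0+\sqrt{2s_0}+2\sigma$.

To see this, put $U=e_l-e_c$ and $V=e_l+e_c$. Then $s_l^*=UV/2$ and $g_l\le V$, and $l\in N(z)$ forces $0<U\le V\le R$. Condition on $(c,e_c)$, so that $V$ is increasing in $U$. The contributions of $l$ to the three expectations are then at most $QR$, $2QRt$ and $2QRt$.
\end{remark}

\subsection{Proof Sketch}

We split the update of $\theta_j$ into three parts. The first is a gradient step on the empirical loss of the true cell $S_j^*$, recentered at $\theta_j^*$. It contracts because the empirical Bregman divergence inherits the average curvature. The second is the change, between $\theta^*$ and $\theta$, of the error made by using soft weights in place of the true cells. The margin condition makes it a small fraction of the contraction gained. The third is the empirical update at $\theta^*$, an average of independent vectors. Its mean is zero for $w=q$, and its mean for $w=p$ is the source of the bias.

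\subsection{Conclusion and Open Problems}

Gradient EM learns agnostic mixtures from one reused sample under convexity, average curvature and a margin condition. Under (H) its error is a minimax sampling term plus a bias that can be corrected.

Some questions remain. Assumption~\ref{a1}, like (H), bounds the gradients near $\theta^*$, so it excludes the Gaussian covariates of \cite{gm}. Can moment conditions replace this bound? Can the remaining bias $J\tau/\mu$ be removed for nonsmooth losses? Which conditions between (H) and Assumption~\ref{a2} allow efficient initialization?

\begin{thebibliography}{99}
\bibitem{ghosh26} A. Ghosh, ``Expectation Maximization (EM) converges for general agnostic mixtures,'' arXiv:2604.05842, 2026.
\bibitem{pal} S. Pal, A. Mazumdar, R. Sen and A. Ghosh, ``On learning mixture of linear regressions in the non-realizable setting,'' ICML, 2022.
\bibitem{gm} A. Ghosh and A. Mazumdar, ``Agnostic learning of mixed linear regressions with EM and AM algorithms,'' ICML, 2024.
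\bibitem{bwy} S. Balakrishnan, M. J. Wainwright and B. Yu, ``Statistical guarantees for the EM algorithm: From population to sample-based analysis,'' \emph{Ann. Statist.}, 2017.
\bibitem{levrard} C. Levrard, ``Quantization/clustering: when and why does $k$-means work?'' arXiv:1801.03742, 2018.
\bibitem{clr} F. Chazal, C. Levrard and M. Royer, ``Optimal quantization of the mean measure and applications to statistical learning,'' arXiv:2002.01216, 2020.
\bibitem{felix} F. Felix Arredondo, M. A. Ucan Puc and C. Astengo Nouguez, ``K-means as the zero-temperature limit of normalized RBF assignments: Rates, trajectories, and exact recovery with Entmax,'' arXiv:2603.04625, 2026.
\bibitem{he} Y. He, ``Imbalanced data clustering using equilibrium K-means,'' arXiv:2402.14490, 2024.
\bibitem{gonzalez} T. F. Gonzalez, ``Clustering to minimize the maximum intercluster distance,'' \emph{Theoret. Comput. Sci.}, 1985.
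\bibitem{ding} L. Ding, Z. Chen, X. Wang and W. Yin, ``Efficient algorithms for sum-of-minimum optimization,'' arXiv:2402.07070, 2024.
\bibitem{lan} G. Lan, ``An optimal method for stochastic composite optimization,'' \emph{Math. Program.}, 2012.
\bibitem{carmon} D. Carmon, R. Livni and A. Yehudayoff, ``The sample complexity of ERMs in stochastic convex optimization,'' arXiv:2311.05398, 2023.
\bibitem{yi} X. Yi, C. Caramanis and S. Sanghavi, ``Alternating minimization for mixed linear regression,'' ICML, 2014.
\bibitem{pinelis} I. Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, 1994.
\bibitem{tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{lovasz} L. Lov\'asz, ``Coverings and colorings of hypergraphs,'' Proc. 4th Southeastern Conf. on Combinatorics, Graph Theory and Computing, 1973.
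\end{thebibliography}

\section{Proofs of the Theorems}

We use two standard concentration results for i.i.d.\ samples. If $0\le Y\le R$, the Chernoff bounds give
\begin{equation}\label{eq:cher}
\Pr(P_nY\le a/2)\le e^{-na/(8R)}\ \text{ if }\E Y\ge a,\qquad
\Pr(P_nY\ge2a)\le e^{-na/(3R)}\ \text{ if }\E Y\le a.
\end{equation}
If $\|X\|\le R$ and $\E\|X\|^2\le v$, the vector Bernstein inequality \cite{pinelis} gives, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:bern}
\|P_nX-\E X\|\le C'\big(\sqrt{vL/n}+RL/n\big).
\end{equation}

Define
\[
f_j(u)=P_n\big[\one\{c=j\}F(z;u)\big],\qquad
h_j(\theta)=\big(w_j(\theta)-\one\{c=j\}\big)\nabla F(z;\theta_j),\qquad
\xi_j=P_n\big[w_j^*\nabla F(z;\theta_j^*)\big].
\]
One step of the algorithm is $\theta_j^+=\theta_j-\gamma\nabla f_j(\theta_j)-\gamma P_nh_j(\theta)$. Since $\xi_j=\nabla f_j(\theta_j^*)+P_nh_j(\theta^*)$, we have $\|\theta_j^+-\theta_j^*\|\le T_1+T_2+T_3$, where
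\[
T_1=\big\|\theta_j-\theta_j^*-\gamma\big(\nabla f_j(\theta_j)-\nabla f_j(\theta_j^*)\big)\big\|,\qquad
T_2=\gamma P_n\|h_j(\theta)-h_j(\theta^*)\|,\qquad T_3=\gamma\|\xi_j\|.
\]
For Theorems \ref{t1} and \ref{t2}, it suffices to find one event on which
\begin{equation}\label{eq:step}
r\in[\zeta,r_0],\ \ \theta\in B(r)\quad\Longrightarrow\quad\theta^+\in B(\lambda r),
\end{equation}
where $\lambda$ is the claimed contraction factor. The bound on $\dist(\theta^{(t)})$ then follows by induction, taking $r=\max\{\lambda^t\dist(\theta^{(0)}),\zeta\}$. The lemmas used below are proved in Section~\ref{s:aux}.

\subsection{Proof of Theorem~\ref{t1}}

Let $r\in[\zeta,r_0]$ and $\theta\in B(r)$. None of the events below depends on $r$ or $\theta$.

\emph{The term $T_1$.} The function $f_j$ is convex and satisfies \eqref{eq:MJ}. By Lemma~\ref{l:step},
\[
T_1^2\le\|\theta_j-\theta_j^*\|^2-2\gamma D_{f_j}(\theta_j,\theta_j^*)+2\gamma^2J^2.
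\]
Work on the event of Lemma~\ref{l:curv}. If $\|\theta_j-\theta_j^*\|\ge r/2$, that lemma bounds the first two terms together by $(1-\gamma\mu_j/8)r^2$. Otherwise they total at most $r^2/4$, and the same bound holds because $\gamma\mu_j\le1/2$. Since $2\gamma^2J^2\le\gamma\mu_jr^2/16$,
\[
T_1\le(1-\gamma\mu_j/16)^{1/2}\,r\le(1-\gamma\mu_j/32)\,r.
\]

\emph{The term $T_2$.} Lemma~\ref{l:env} gives $T_2\le\gamma P_n\psi_r$, where $\psi_r\in[0,3KG]$ is nondecreasing in $r$. By that lemma, \eqref{eq:C1}, \eqref{eq:C2} and $J\tau\le b$, we have $\E\psi_\rho\le\mu\rho/512$ for all $\rho\in[\zeta,r_0]$. Then \eqref{eq:cher} and \eqref{eq:C2} give
\[
\Pr\big(P_n\psi_\rho\ge\mu\rho/256\big)\le\exp\Big(-\frac{n\mu\rho}{4608KG}\Big)\le e^{-L\rho/\zeta}.
\]
Summed over the radii $\rho=2^{-i}r_0\ge\zeta$, $i\ge0$, these probabilities total at most $2e^{-L}$. One of these radii lies in $[r,2r)$. Outside the exceptional event, monotonicity therefore gives $T_2\le\gamma\mu r/128$.

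\emph{The term $T_3$.} By Lemma~\ref{l:w}, $\|\E\xi_j\|\le2b$, and the summands of $\xi_j$ have norm at most $KG$. By \eqref{eq:bern} and \eqref{eq:C2}, $T_3\le\gamma\mu_j\zeta/128$ for all $j$, except with probability $2ke^{-L}$.

Adding the three bounds gives $\|\theta_j^+-\theta_j^*\|\le(1-\gamma\mu_j/64)r$, which implies \eqref{eq:step}. The failure probability is at most $(k+2+2k)e^{-L}\le\delta$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{t2}}

Since $G\ge2mr_0$, condition \eqref{eq:C4} gives $e^{-\beta s_0}\le\pi_{\min}/24$. As $k\le1/\pi_{\min}$, it follows that $s_0>0$ and $ke^{-\beta\Gamma}\le1$.

Let $\hat\pi_j=P_n\one\{c=j\}$. By \eqref{eq:cher}, $\hat\pi_j\ge\pi_j/2$ for all $j$, except with probability $ke^{-L}$. Work on this event, and let $r\in[\zeta,r_0]$ and $\theta\in B(r)$. The function $f_j$ is $\hat\pi_jm$-strongly convex and $M$-smooth, and $\gamma\le1/M$. The usual contraction of a gradient step gives
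\[
T_1\le(1-\gamma\hat\pi_jm)\,r.
\]

For $l\ne c$ we have $s_l^*\ge\Gamma$ and $p_l^*\le e^{-\beta s_l^*}$. Since $(1+a)e^{-a}$ decreases on $[0,\infty)$,
\begin{equation}\label{eq:qstar}
|q_l^*|\le p_l^*(1+\beta s_l^*)+p_l^*\sum_{i\ne c}p_i^*\beta s_i^*\le\tau_0+e^{-\beta\Gamma}k\tau_0\le2\tau_0.
\end{equation}
The weights sum to one, so $|q_c^*-1|\le2k\tau_0$.

\emph{Part (a).} By Lemma~\ref{l:gap}, $p_l(\theta)\le e^{-\beta(\Gamma-\Lambda r)}$ for $l\ne c$. Using $1+k\hat\pi_j\le3\hat\pi_j/\pi_{\min}$, we get
\[
\|P_nh_j(\theta)\|\le Ge^{-\beta(\Gamma-\Lambda r)}(1+k\hat\pi_j)\le\tfrac14\hat\pi_jm\,\phi(r),\qquad
\phi(r):=\frac{12G}\mu e^{-\beta(\Gamma-\Lambda r)}.
\]
We claim that $\phi(r)\le r$. Put $r_1=e\,\phi(0)$, which is at most $\zeta$, and put $a=\beta\Lambda r_0$. Condition \eqref{eq:C4} says that $\phi(r_0)\le r_0$, or equivalently $\phi(0)\le r_0e^{-a}$. Hence $\beta\Lambda r_1\le ae^{1-a}\le1$, and so $\phi(r_1)\le r_1$. Since $\phi$ is convex, the claim holds on all of $[r_1,r_0]$.

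Next, $\E[q_j^*\nabla F(z;\theta_j^*)]=0$ by Lemma~\ref{l:w}. With \eqref{eq:qstar} this gives
\[
\|\E\nabla f_j(\theta_j^*)\|\le G\,\E|q_j^*-\one\{c=j\}|\le2G\tau_0(1+k\pi_j)\le4G\tau_0\mu_j/\mu.
\]
Apply \eqref{eq:bern} with $R=\epsilon_1$ and $v=\pi_j\epsilon_1^2$, and use $L\le n\pi_j$. Except with probability $2ke^{-L}$, for all $j$,
\[
\|\nabla f_j(\theta_j^*)\|\le4G\tau_0\mu_j/\mu+2C'\epsilon_1\sqrt{\pi_jL/n}.
\]
We also have $\|\nabla f_j(\theta_j^*)\|\le\hat\pi_j\epsilon_1$. Whichever term attains the minimum in $\zeta$, it follows that $\|\nabla f_j(\theta_j^*)\|\le\hat\pi_jm\zeta/4$. Therefore
\[
\|\theta_j^+-\theta_j^*\|\le T_1+\gamma\|P_nh_j(\theta)\|+\gamma\|\nabla f_j(\theta_j^*)\|\le(1-\gamma\hat\pi_jm/2)\,r\le(1-\gamma\mu/4)\,r.
\]

\emph{Part (b).} Here $J=0$, and $N(z)$ is almost surely empty. The pointwise bound of Lemma~\ref{l:env} and \eqref{eq:C1} give $T_2\le\gamma\mu r/8$. Condition \eqref{eq:C1} also gives $k\tau_0\le2ke^{-\beta\Gamma/2}\le1$, so $|q_c^*|\le3$. Thus
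\[
\|q_j^*\nabla F(z;\theta_j^*)\|\le3\epsilon_1\one\{c=j\}+2G\tau_0.
\]
This vector has mean zero. By \eqref{eq:bern} and $L\le n\pi_j$, except with probability $2ke^{-L}$, for all $j$,
\[
\|\xi_j\|\le2C'\big(3\epsilon_1\sqrt{\pi_j}+2G\tau_0\big)\sqrt{L/n}\le\mu_j\zeta/8.
\]
Hence $T_1+T_2+T_3\le(1-\gamma\mu_j/4)r$. In both parts, \eqref{eq:step} holds with probability at least $1-3ke^{-L}\ge1-\delta$.

\emph{Seeding.} By strong convexity, the minimizer of $F(z_i;\cdot)$ is within $\epsilon_1/m\le r_0$ of $\theta^*_{c(z_i)}$. Suppose that $j<k$ seeds have been chosen from distinct cells, and apply Lemma~\ref{l:gap} with $r=r_0$. A sample from one of these cells has loss at most $\bar\epsilon(r_0)$ at some seed. A sample from any other cell has loss at least $\bar\epsilon(r_0)+s_0$ at every seed. Such a sample exists because every $\hat\pi_l$ is positive. The next seed therefore comes from a new cell, and induction completes the proof. \hfill$\blacksquare$

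\subsection{Proof of Theorem~\ref{t3}}

For $k=2$ we have $0\le\ell-\min_jF(z;\theta_j)\le\sup_{s\ge0}se^{-\beta s}\le1/\beta$.

\emph{Part (a).} Let $F=\frac m2(y-u)^2$, $a=\epsilon_1/(2m)\le1/10$, and $\alpha=(\log(1/(4\delta))/(3\pi n))^{1/2}\le1/2$. Under $\mathcal D_\pm$, let $y$ take the values $-\frac12$, $\frac12+a$, $\frac12-a$ with probabilities $1-\pi$, $\pi(1\pm\alpha)/2$, $\pi(1\mp\alpha)/2$.

Consider first the objective $\E\min_jF(z;\theta_j)$. Giving one center to the two positive atoms and the other to $-\frac12$ costs at most $\frac m2\pi a^2$. Every atom has mass at least $\pi/4$. Hence serving $-\frac12$ and a positive atom with the same center costs at least $\frac m2\cdot\frac\pi8(1-a)^2$, which is strictly more. So the unique minimizer, up to relabeling, is $(\frac12\pm\alpha a,-\frac12)$, and sublevel sets near the optimal value are compact. By the uniform bound above, minimizers of $\mathcal L$ exist for large $\beta$ and converge to this point.

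For large $\beta$, each atom is therefore within $2a$ of its own center and at least $3/4$ from the other. This gives (H) with the stated parameters. The targets under $\mathcal D_+$ and $\mathcal D_-$ are more than $\alpha a$ apart. The Kullback--Leibler divergence between the two sample laws is
\[
\mathrm{KL}=n\pi\alpha\log\frac{1+\alpha}{1-\alpha}\le3n\pi\alpha^2=\log\frac1{4\delta}.
\]
Every test between two laws errs under one of them with probability at least $\frac14e^{-\mathrm{KL}}$ \cite[Theorem 2.2]{tsybakov}, and here this is at least $\delta$. So every estimator has error at least $\alpha a/2$ with probability at least $\delta$ under one of the laws. Finally, $\log(1/(4\delta))\ge\frac13\log(1/\delta)$.

\emph{Part (b).} We have $\mathcal L(\frac12,-\frac12)\le\frac12e^{-\beta/2}$. Any $\theta$ with no larger loss has a component within $\chi=\sqrt2e^{-\beta/4}$ of each atom. So a minimizer exists, and after relabeling it is within $\chi$ of $(\frac12,-\frac12)$. Thus (H) holds with $\epsilon_1=\chi$, $\epsilon=\chi^2/2$, $\Delta=(1-\chi)^2/2$ and $\Gamma=\frac12-\chi$.

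Both gaps equal $\frac12+O(\chi)$, and $\beta\chi\to0$. For $l\ne c$ we have $q_l=p_l(1-(1-p_l)\beta s_l)$. Hence $q_1^*=-(1+o(1))\tau_0$ at $y=-\frac12$, and $q_1^*=1+o(1)$ at $y=\frac12$. The equation $\E[q_1^*(\theta_1^*-y)]=0$ now gives
\[
\theta_1^*=\tfrac12+(1+o(1))\tau_0.
\]
For $w=p$, the update $\theta_j^+=(1-\gamma P_np_j)\theta_j+\gamma P_n[p_jy]$ is a convex combination of $\theta_j$ and the data. The iterates stay bounded, so $P_np_j$ stays bounded away from zero. The distance from each $\theta_j^{(t)}$ to $[-\frac12,\frac12]$ therefore tends to zero, which proves the claim.

\emph{Part (c).} Here $r_*=\frac12-\chi$, and $(0,0)\in B(\frac12+\chi)$. From this point the two components remain equal under either algorithm, so the error is always at least $\frac12-\chi$.

\emph{Part (d).} It is NP-complete to decide whether a $3$-uniform hypergraph on $[d]$ has a $2$-coloring with no monochromatic edge \cite{lovasz}. Given a hypergraph, list the points $(x,1)$ and $(x,-1)$, where $x$ ranges over the indicator vectors of vertices and edges. Take $F=\frac12(y-\langle x,u\rangle)^2$, so that $M=3$ and $J=0$.

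Suppose that a proper coloring $\sigma\in\{\pm1\}^d$ exists. Then $|\langle x,\sigma\rangle|=1$ for every listed $x$, so $\mathcal L(\sigma,-\sigma)\le2e^{-2\beta}$. Any $\theta$ with no larger loss fits every listed point with residual at most $\chi=2\sqrt{n_0}e^{-\beta}\le0.01$. The vertex points force $\theta$ to be within $\chi$, in each coordinate, of $(\sigma',-\sigma')$ for some $\sigma'\in\{\pm1\}^d$. The edge points force $\sigma'$ to be proper. In particular, minimizers exist and have this form.

On $B(1/4)$, the two residuals at each point are at most $\frac12$ and at least $\frac32$ in absolute value. So we may take $s_0=1$, $A=0$ and $G=O(1)$. Each cell contains exactly one of $(x,\pm1)$ for every $x$. Hence $\pi_j=\frac12$ and $\E[xx^\top\mid S_j^*]\succeq(2/n_0)I$. Condition \eqref{eq:C1} holds when $C'$ is large, so the promise is met.

The signs of the first component of any point of $B(1/4)$ give $\sigma'$. Running the supposed algorithm for its time bound, and checking the resulting coloring, would therefore decide colorability. \hfill$\blacksquare$

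\subsection{Auxiliary Lemmas}\label{s:aux}

Lemmas \ref{l:w}, \ref{l:env} and \ref{l:curv} are stated under Assumptions \ref{a1}--\ref{a3}. We regard the weights as functions of $a_l=\beta s_l$, where $a_c=0$.

\begin{lemma}[Weights]\label{l:w}
Let $\nu_l=p_l+|q_l|$ and $w\in\{p,q\}$. Then $\sum_lw_l=1$, and
\[
\sum_l\nu_l\le K,\qquad \nu_l\le K\min\{1,e^{-a_l/2}\},\qquad
\Big|\frac{\partial w_l}{\partial a_i}\Big|\le\nu_l\one\{i=l\}+\nu_l\nu_i.
\]
At $\theta^*$ we have
\[
\E\sum_{l\ne c}|w_l^*|\le2\tau,\qquad \E[q_j^*\nabla F(z;\theta_j^*)]=0,\qquad \|\E[p_j^*\nabla F(z;\theta_j^*)]\|\le2G\tau.
\]
\end{lemma}

\emph{Proof.} Let $\bar a=\sum_lp_la_l$, and let $H\in[0,\log k]$ be the entropy of $p$. Then
\[
q_l=p_l(1-a_l+\bar a)=p_l(1+\log p_l+H).
\]
Thus $\sum_lq_l=1$ and $\sum_l\nu_l\le2+2H\le K$. Since $p_l|\log p_l|\le\sqrt{p_l}$, we have $\nu_l\le K\sqrt{p_l}$. Also $p_l\le\min\{1,e^{-a_l}\}$, because $a_c=0$. Differentiation gives $\partial\bar a/\partial a_i=q_i$ and
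\[
\frac{\partial p_l}{\partial a_i}=p_l(p_i-\one\{i=l\}),\qquad
\frac{\partial q_l}{\partial a_i}=q_lp_i+p_lq_i-(p_l+q_l)\one\{i=l\},
\]
which proves the derivative bound.

As a function of the $k$ base losses, $\ell$ has partial derivatives $q_j$. So $\ell(\cdot;z)$ is $KG$-Lipschitz on $B(r_0)$, and it is differentiable at $\theta^*$ with block gradients $q_j^*\nabla F(z;\theta_j^*)$. By dominated convergence and the minimality of $\theta^*$, these gradients have mean zero.

At $\theta^*$ all $a_l$ are nonnegative, so $\bar a\ge0$ and $\E\bar a\le\tau$. The remaining claims follow from $\sum_{l\ne c}|w_l|\le\sum_{l\ne c}p_l(1+a_l)+\bar a$ and $|p_j-q_j|=p_j|a_j-\bar a|\le2\bar a$. \hfill$\blacksquare$

\begin{lemma}[Envelope]\label{l:env}
For $0<r\le r_0$ there are random variables $\psi_r(z)\in[0,3KG]$, nondecreasing in $r$, such that $\|h_j(\theta)-h_j(\theta^*)\|\le\psi_r$ for all $j$ and all $\theta\in B(r)$, and
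\[
\E\psi_r\le49K^2\big(A+k(\beta G^2+M)e^{-\beta s_0/2}\big)r+2J\tau.
\]
If $J=0$ and $N(z)$ is empty, then $\psi_r(z)$ itself satisfies this bound with $A=0$.
\end{lemma}

\emph{Proof.} All sums run over indices other than $c$. Put $G_l=g_l+2Mr\le G$. For $\theta\in B(r)$, \eqref{eq:MJ} gives
\[
\|\nabla F(z;\theta_l)\|+\|\nabla F(z;\theta_c)\|\le G_l,\qquad |s_l(\theta)-s_l^*|\le G_lr.
\]
Define
\[
X(\theta)=\sum_l|w_l(\theta)-w_l^*|\,G_l,\qquad
\psi_r=\sup_{\theta\in B(r)}X(\theta)+(Mr+J)\sum_l|w_l^*|.
\]
Since $w_c-1=-\sum_lw_l$, the variable $\psi_r$ bounds every $\|h_j(\theta)-h_j(\theta^*)\|$. It is measurable because $X$ is continuous in $\theta$. It is nondecreasing in $r$, and it is at most $3KG$ by Lemma~\ref{l:w}.

\emph{A pointwise bound.} Let $I=\{l\in N(z):s_l^*\le2G_lr\}$, and set
\[
\omega_l=\begin{cases}1,&l\in I,\\ e^{-\beta s_l^*/4},&l\in N(z)\setminus I,\\ e^{-\beta s_0/2},&l\notin N(z).\end{cases}
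\]
Consider the line segment from the vector $\beta s^*$ to the vector $\beta s(\theta)$. On it, $a_l\ge\beta s_l^*/2$ for $l\in N(z)\setminus I$, and $a_l\ge\beta s_0$ for $l\notin N(z)$. Hence $\nu_l\le K\omega_l$ along the segment. We claim that
\begin{equation}\label{eq:X}
X(\theta)\le2K^2\Big(\sum_{l\in I}G_l+\beta r\sum_{l\notin I}\omega_lG_l^2\Big).
\end{equation}
Let $\bar G=\max_{l\in I}G_l$, with $\bar G=0$ if $I$ is empty.

Suppose first that $\beta r\bar G\le1$. Integrate the derivative bound of Lemma~\ref{l:w} along the segment, and use the Cauchy--Schwarz bound $(\sum_l\nu_lG_l)^2\le K\sum_l\nu_lG_l^2$. With the supremum taken over the segment,
\[
X(\theta)\le\beta r\sup\Big[\sum_l\nu_lG_l^2+\Big(\sum_l\nu_lG_l\Big)^2\Big]\le2K^2\beta r\sum_l\omega_lG_l^2.
\]
For $l\in I$ we have $\beta rG_l^2\le G_l$, so \eqref{eq:X} follows.

Suppose next that $\beta r\bar G>1$. The indices with $G_l\le\bar G$ contribute at most $2K\bar G$ to $X(\theta)$ in total. Every other index lies outside $I$ and has $\beta rG_l>1$. It contributes at most $2K\omega_lG_l\le2K\beta r\omega_lG_l^2$. Again \eqref{eq:X} follows.

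\emph{Expectations.} Let $l\in I$. If $g_l\le2Mr$, then $G_l\le4Mr$. Otherwise $G_l\le2g_l$ and $s_l^*\le4g_lr$. The first and third margin inequalities give
\[
\E\sum_{l\in I}G_l\le4Ar+8Ar=12Ar.
\]
Let $l\in N(z)\setminus I$. Then $s_l^*>4Mr^2$, so $G_l^2\le2g_l^2+2Ms_l^*$. Since $ae^{-a/4}\le2$, this gives $\beta\omega_lG_l^2\le2\beta g_l^2e^{-\beta s_l^*/4}+4M$. By the second margin inequality,
\[
\beta\,\E\sum_{l\in N(z)}g_l^2e^{-\beta s_l^*/4}
=\int_0^\infty\frac{\beta^2}4e^{-\beta t/4}\,\E\sum_{l\in N(z)}g_l^2\one\{s_l^*\le t\}\,dt\le4A.
\]
Hence $\beta r\,\E\sum_{l\in N(z)\setminus I}\omega_lG_l^2\le12Ar$. The indices outside $N(z)$ contribute at most $k\beta G^2e^{-\beta s_0/2}r$ to the bracket in \eqref{eq:X}.

Finally, Lemma~\ref{l:w} gives $Mr\sum_l|w_l^*|\le KMr(|N(z)|+ke^{-\beta s_0/2})$ and $J\,\E\sum_l|w_l^*|\le2J\tau$. Adding these estimates bounds $\E\psi_r$. When $J=0$ and $N(z)$ is empty, the only terms left were bounded pointwise. \hfill$\blacksquare$

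\begin{lemma}[One convex step]\label{l:step}
Let $f$ be convex and satisfy \eqref{eq:MJ}, and let $\gamma\le1/(2M)$. For any $u,v$, with $g=\nabla f(u)-\nabla f(v)$,
\[
\|u-v-\gamma g\|^2\le\|u-v\|^2-2\gamma D_f(u,v)+2\gamma^2J^2.
\]
\end{lemma}

\emph{Proof.} Integrating \eqref{eq:MJ} along a segment gives $D_f(v',v)\le\frac M2\|v'-v\|^2+J\|v'-v\|$. If $g\ne0$, take $v'=v+tg/\|g\|$ with $t\ge0$. Then
\[
0\le D_f(v',u)=D_f(v,u)-t\|g\|+D_f(v',v)\le D_f(v,u)-t(\|g\|-J)+Mt^2/2.
\]
Choosing $t=(\|g\|-J)_+/M$ gives $(\|g\|-J)_+^2\le2MD_f(v,u)$. Hence $\|g\|^2\le2J^2+4MD_f(v,u)$, which also holds if $g=0$. Now expand $\|u-v-\gamma g\|^2$, and use $\langle g,u-v\rangle=D_f(u,v)+D_f(v,u)$ and $4M\gamma^2\le2\gamma$. \hfill$\blacksquare$

\begin{lemma}[Empirical curvature]\label{l:curv}
Under \eqref{eq:C3}, with probability at least $1-ke^{-L}$,
\[
D_{f_j}(u,\theta_j^*)\ge\frac{\mu_j}{16}\|u-\theta_j^*\|^2\quad\text{for all $j$ and all $u$ with }\zeta/2\le\|u-\theta_j^*\|\le r_0.
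\]
\end{lemma}

\emph{Proof.} Fix $j$ and a radius $\rho=2^{-i}r_0\ge\zeta/4$, $i\ge0$. There are at most $\log_2(8r_0/\zeta)$ such radii. Let $Y(u)=\one\{c=j\}D_{F(z;\cdot)}(u,\theta_j^*)$, so that $P_nY(u)=D_{f_j}(u,\theta_j^*)$.

On the ball of radius $\rho$ about $\theta_j^*$, the function $Y$ is Lipschitz with constant $M\rho+J\le4\kappa\mu\rho$. Hence $0\le Y\le4\kappa\mu\rho^2$ there. On the boundary sphere, $\E Y(u)\ge\mu_j\rho^2/2$. By \eqref{eq:cher}, each fixed $u$ on the sphere satisfies $P_nY(u)\ge\mu_j\rho^2/4$, except with probability $e^{-n/(64\kappa)}$.

The sphere has a $\rho/(32\kappa)$-net with at most $(65\kappa)^d$ points, and $\kappa\ge2$. By \eqref{eq:C3}, a union bound over the net points, the radii and $j$ gives failure probability at most $ke^{-L}$. On the remaining event, the Lipschitz bound gives $P_nY\ge\mu_j\rho^2/8$ on each whole sphere.

Finally, let $\|u-\theta_j^*\|=t\in[\zeta/2,r_0]$, and choose one of the radii $\rho\in(t/2,t]$. The function $P_nY$ is convex and vanishes at $\theta_j^*$. Therefore $P_nY(u)\ge(t/\rho)\mu_j\rho^2/8\ge\mu_jt^2/16$. \hfill$\blacksquare$

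\begin{lemma}[Gaps under (H)]\label{l:gap}
Assume (H) and $s_0>0$. For each $r\le r_0$ there is a number $\bar\epsilon(r)$ such that, almost surely, for all $j$ and all $\|u-\theta_j^*\|\le r$,
\[
F(z;u)\le\bar\epsilon(r)\ \text{ if }z\in S_j^*,\qquad
F(z;u)\ge\bar\epsilon(r)+\Gamma-\Lambda r\ \text{ if }z\notin S_j^*.
\]
In particular, $N(z)$ is almost surely empty.
\end{lemma}

\emph{Proof.} Suppose that $\Lambda$ equals the first entry of the minimum in \eqref{eq:Hpar}. A nonnegative $M$-smooth function satisfies $\|\nabla F\|^2\le2MF$, so $\sqrt F$ is $\sqrt{M/2}$-Lipschitz. Also, $s_0>0$ gives $r\sqrt{M/2}<\sqrt\Delta$. The loss is therefore at most $\bar\epsilon(r)=(\sqrt\epsilon+r\sqrt{M/2})^2$ on $S_j^*$, and at least $(\sqrt\Delta-r\sqrt{M/2})^2$ elsewhere. These numbers differ by $\Gamma-\Lambda r$.

For the second entry we argue as in \cite[Lemma 1]{ghosh26}. On $S_j^*$, smoothness gives the upper bound $\bar\epsilon(r)=\epsilon+\epsilon_1r+Mr^2/2$. Elsewhere $\|\nabla F(z;\theta_j^*)\|\le\epsilon_1+2M$, so convexity gives the lower bound $\Delta-(\epsilon_1+2M)r$. These numbers differ by at least $\Gamma-\Lambda r$. \hfill$\blacksquare$

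\end{document}
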